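\documentclass[conference]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\def\cA{\mathcal{A}}
\def\cD{\mathcal{D}}
\def\cL{\mathcal{L}}
\def\cT{\mathcal{T}}
\def\F{\mathbb{F}}
\def\E{\mathbb{E}}
\def\RM{\mathrm{RM}}

\title{Joint Typicality Decoding of Polar Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The joint typicality decoder is analyzed for an ordinary polar code, with no random selection of codewords. The channel is a binary-input discrete memoryless channel with symmetric capacity $0<I<1$, and the frozen bits are uniformly random and known to the decoder. If all transition probabilities are positive, the threshold rate is shown to be exactly $I/2$. Below it, a suitably shrinking tolerance gives vanishing error. Above it, the error probability tends to one under every definition of typicality based on the joint type. The best frozen set raises this threshold to $\min\{I,1/2\}$. If instead the output identifies the input with probability $\delta>0$, then a shrinking tolerance achieves every rate below $I$, while a fixed tolerance has threshold $\delta$. Achievability rests on a packing lemma: at every rate below $I$, with high probability, all codewords that are $\epsilon$-typical with the output lie within distance $O(\epsilon n)$ of the transmitted one, provided $\epsilon\sqrt n\to\infty$. For positive channels and rates between $I/2$ and $I$, the number of additional parity checks needed to repair the decoder is $(\log n)^{(\beta+o(1))\sqrt{\log n}}$ with an explicit $\beta$.
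\end{abstract}

\section{Introduction}

Most achievability proofs in network information theory use a decoder that looks for the unique codeword jointly typical with the received word \cite{EGK}. With the aim of carrying such proofs over to polar codes, Ar{\i}kan \cite{Packing} showed that this decoder achieves $I(X;Y)$ when the codewords are drawn at random subject to polar parity checks. His codes are heavily expurgated polar codes. This paper asks what the same decoder achieves on the polar code itself.

Take the input to be uniform, and let $\delta$ be the probability that an output letter determines the input letter. The threshold rates of the standard polar code turn out to be as follows, with $I=I(X;Y)\in(0,1)$.
\begin{center}
\begin{tabular}{l|cc}
 & fixed tolerance & best tolerance\\ \hline
$\delta=0$ & $0$ & $I/2$\\
$\delta>0$ & $\delta$ & $I$
\end{tabular}
\end{center}
Thus a polar code loses exactly half of the capacity of a binary symmetric channel (BSC) under typicality decoding, although it loses nothing under successive cancellation \cite{Polar}. No other test of the joint type avoids the loss. An arbitrarily small probability of a noiseless output removes it.

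Typicality decoding of linear code ensembles has been studied through weight enumerators in \cite{Aji}. We know of no earlier determination of its thresholds for polar codes. The closest work is that of Hassani, Mori, Tanaka and Urbanke \cite{HMTU}, who found how the minimum distance and error probability of a polar code depend on its rate. Their result locates the rate $I/2$ at which the distance crosses $\sqrt n$, and we rely on it. The converse for arbitrary tests, the packing lemma up to rate $I$, and the case $\delta>0$ require further arguments. The quantity $\delta$ also appears, for a different decoder, in Nasser's work on polar coding with no undetected errors \cite{Nasser}.

Sect.~\ref{S:Setting} describes the decoder. Sect.~\ref{S:General} gives two bounds for arbitrary parity-check matrices. Sect.~\ref{S:Polar} proves the packing lemma for polar codes, and Sect.~\ref{S:Rates} derives the thresholds. Sect.~\ref{S:Summary} lists what remains open.

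\section{The joint typicality decoder}\label{S:Setting}

Logarithms are to base 2, and ``whp'' means with probability tending to one as $n\to\infty$. The weight of a binary word $c$ is $|c|$. A random set of density $\rho$ contains each coordinate independently with probability $\rho$.

As in \cite{Packing}, we allow any input distribution. Let $(X,Y)\sim p(x,y)=q(x)w(y|x)$, with $X\in\F_2$ and with $Y$ in a finite alphabet whose letters all have positive probability. Assume $0<H(X|Y)<1$, and put
$$
J=1-H(X|Y),\qquad \delta=P\{p(X+1,Y)=0\}.
$$
Then $\delta\le J$, and $\delta=0$ iff $p$ is positive everywhere.

Let $C$ be a linear code with parity-check matrix $H$, let $(X^n,Y^n)$ be i.i.d.\ from $p$, and let $S=X^nH^T$. The set $\cT_\epsilon$ consists of the pairs whose joint type $\pi$ satisfies $|\pi(x,y)-p(x,y)|\le\epsilon\,p(x,y)$ for all $(x,y)$. From $(S,Y^n)$, the decoder forms the list
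$$
\cL=\{x^n: x^nH^T=S,\ (x^n,Y^n)\in\cT_\epsilon\}.
$$
It succeeds iff $\cL=\{X^n\}$, and $P_e$ is the probability that it does not. For uniform $q$, this is channel coding with a random coset of $C$, and $J=I(X;Y)$. For general $q$, it is syndrome decoding with side information.

A tolerance $\epsilon=\epsilon_n\le1$ is \emph{admissible} if $\epsilon\sqrt n\to\infty$. In that case $(X^n,Y^n)\in\cT_{\epsilon/2}$ whp, by Chebyshev's inequality. A \emph{type test} is the same decoder with $\cT_\epsilon$ replaced by any set $\cT$ of pairs that is invariant under permutations of the $n$ coordinates. Strong typicality, weak typicality, and thresholding of the information density are all type tests.

Define
$$
L_i=\log\frac{p(X_i,Y_i)}{p(X_i+1,Y_i)},\qquad
\Lambda_T(c)=\sum_{i\in T:\,c_i=1}L_i,
$$
and write $\Lambda=\Lambda_{[1:n]}$. The set $\cD=\{i:L_i=\infty\}$ has density $\delta$. Let $\Delta$ be the least weight of a nonzero word of $C$ that vanishes on $\cD$, with $\Delta=\infty$ if there is none. For $\delta=0$, this is the minimum distance.

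On $\cT_\epsilon$, the quantity $-\log p^n(x^n,y^n)$ is within $\epsilon nH(X,Y)$ of $nH(X,Y)$. Therefore
\begin{equation}\label{E:Two}
X^n,\,X^n+c\in\cL\ \Longrightarrow\ \Lambda(c)\le2\epsilon nH(X,Y),
\end{equation}
and in particular such a $c$ vanishes on $\cD$. Conversely, adding to $X^n$ a word $c$ that vanishes on $\cD$ creates no pair of probability zero, and moves each entry of the type by at most $|c|/n$. Let $p_*$ be the least positive value of $p$. On the event $(X^n,Y^n)\in\cT_{\epsilon/2}$, it follows that
\begin{equation}\label{E:Fail}
\Delta\le p_*\epsilon n/2\ \Longrightarrow\ \text{the decoder fails}.
\end{equation}

\section{Bounds under parity-check constraints}\label{S:General}

\subsection{A converse for all type tests}

The joint type fluctuates on the scale $\sqrt n$, so it should not register a change in $o(\sqrt n)$ coordinates. We make this precise by the second-moment method familiar from sparse signal detection.

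\begin{lemma}\label{L:Converse}
Let $\delta=0$ and $\chi=\E[2^{-2L_1}]-1$. Suppose that $C$ contains words $0=c_0,c_1,\ldots,c_M$ whose supports form a strictly increasing chain, with $|c_M|=u\le n/2$. Then every type test satisfies
$$
1-P_e\le\frac1{M+1}+\frac12\sqrt{e^{2\chi u^2/n}-1}.
$$
\end{lemma}

\begin{proof}
Let $F_j$ be the set of $(x^n,y^n)\in\cT$ such that $(x^n+c_j+c_i,y^n)\notin\cT$ for all $i>j$. Success implies $(X^n,Y^n)\in F_j$ for every $j$. The event $(X^n+c_j,Y^n)\in F_j$ says that $j$ is the last index with $(X^n+c_j,Y^n)\in\cT$. These $M+1$ events are disjoint, so we can fix a $j$ whose event has probability at most $1/(M+1)$.

The set $F_j$ is invariant under permutations of the $n'\ge n/2$ coordinates outside the support of $c_M+c_j$. These coordinates contain the support of $c_j$. Hence the probability is unchanged if $c_j$ is replaced by an independent, uniformly random word $\xi$ of weight $v=|c_j|$ on these coordinates.

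The likelihood ratio of $(X^n+\xi,Y^n)$ with respect to $(X^n,Y^n)$ is $\E_\xi[2^{-\Lambda(\xi)}]$. Since $\delta=0$, we have $\E[2^{-L_i}]=1$. With $\xi'$ an independent copy of $\xi$, the second moment of the ratio is
$$
\E(1+\chi)^{|\xi\cap\xi'|}
\le\sum_h\binom vh\Big(\frac{\chi v}{n'}\Big)^h
\le e^{2\chi u^2/n}.
$$
By Cauchy--Schwarz, the total variation distance between the two laws is at most $\frac12(e^{2\chi u^2/n}-1)^{1/2}$. Applying this to $F_j$ proves the lemma.
\end{proof}

\subsection{A bound on the likelihood margin}

Let $W$ be the symmetric channel that maps a bit $v$ to $(v+X,Y)$. It has capacity $J$ and Bhattacharyya parameter $Z=\E[2^{-L_1/2}]\in(0,1)$. Put $\zeta=\log(1/Z)$. If a uniform word $V\in C$ is sent over $W$ and $O$ is the output, then
$$
\Phi_C(T):=H(V|O_T)=\E\log\sum_{c\in C}2^{-\Lambda_T(c)}.
$$
This formula shows that $\Phi_C(T)$ increases with $C$. All cosets of a code have the same equivocation, so passing to a subcode of codimension $\kappa$ lowers $\Phi_C(T)$ by at most $\kappa$. We write $\Phi_C(\rho)$ for the average over a random $T$ of density $\rho$. It is the equivocation on the channel $W$ followed by erasures, whose capacity is $\rho J$.

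The next lemma converts tolerance to extra erasures into a likelihood margin proportional to distance. It plays the role that sharp thresholds play in \cite{TZ}.

\begin{lemma}\label{L:Margin}
For every linear code $C$ and $0<\rho<1$,
$$
\E\max_{c\in C}\Big[2\zeta\,\frac{1-\rho}{1+\rho}\,|c|-\Lambda(c)\Big]
\le\frac{2\,\Phi_C(\rho)}{1+\rho}.
$$
\end{lemma}

\begin{proof}
Take $T$ of density $\rho$, independent of $L^n$, and set
$$
\Sigma=\sum_{c\in C}2^{-\Lambda_T(c)}\prod_{i\notin T:\,c_i=1}\frac{2^{-L_i/2}}{Z}.
$$
Given $T$ and $(L_i:i\in T)$, each product has mean one. Jensen's inequality gives $\E\log\Sigma\le\Phi_C(\rho)$. Now fix $L^n$ and any $c$ with $\Lambda(c)<\infty$. Keeping only the term of $c$ and averaging over $T$ gives
$$
\E_T\log\Sigma\ge(1-\rho)\zeta|c|-\tfrac{1+\rho}2\Lambda(c).
$$
Maximize over $c$ and average over $L^n$.
\end{proof}

\section{A packing lemma for ordinary polar codes}\label{S:Polar}

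\subsection{Definitions and known results}

Let $n=2^\ell$ and $G_\ell=\left[\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\right]^{\otimes\ell}$. Index its rows by $b\in\F_2^\ell$ and its columns by $z\in\F_2^\ell$. Row $b$ is the polynomial
$$
g_b(z)=\prod_{i:\,b_i=0}(1+z_i).
$$
It has degree $\ell-|b|$, and its support $\{z:z\le b\}$ has size $2^{|b|}$. The associated synthetic channel is $W^b=(\cdots(W^{b_1})\cdots)^{b_\ell}$, where $0$ and $1$ stand for the minus and plus transforms \cite{Polar}.

A \emph{row code of rate $R$} is a sequence of codes spanned by rows $\{g_b:b\in\cA\}$ with $|\cA|/n\to R\in(0,1)$. The complement of $\cA$ is the frozen set. The \emph{polar code} of rate $R<J$ takes the $\lfloor nR\rfloor$ indices with the smallest $Z(W^b)$; for uniform $q$ this is the usual design for $w$. The Reed--Muller code $\RM(\ell,r)$ takes all $b$ with $|b|\ge\ell-r$.

Let $Q$ be the standard Gaussian tail function and
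$$
m(t)=\ell/2+t\sqrt\ell/2.
$$
We use four published results.

(F1) The fraction of $b$ with $Z(W^b)\le2^{-2^{m(t)}}$ tends to $JQ(t)$. The fraction that also have $|b|>m(v)$ tends to $JQ(\max\{t,v\})$ \cite[Thm.~3, Lemma~9]{HMTU}.

(F2) For some $\gamma>0$, the average of $\sqrt{Z(W^b)(1-Z(W^b))}$ over $b\in\F_2^k$ is $O(2^{-\gamma k})$ \cite{GX}. By the bounds $1-Z\le I\le\sqrt{1-Z^2}$ \cite{Polar}, the same holds for $\min\{I(W^b),1-I(W^b)\}$.

(F3) On a fixed binary-input symmetric channel, Reed--Muller codes of length $2^\ell$ whose limiting rate is below capacity have maximum-likelihood block error $2^{-2^{\Omega(\sqrt\ell)}}$ \cite[Thm.~1]{AS}. By Fano's inequality, their equivocation tends to zero.

(F4) For a linear code and $\theta=\lambda^{2\ln2}$, the quantity $\log\sum_c\theta^{|c|}$ is at most the equivocation of the code on the binary erasure channel (BEC) with erasure probability $\lambda$ \cite[Prop.~1.3, Lemma~1.4]{Sam}.

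For the polar code, define $a$ by $R=JQ(a)$. For each $t<a$, (F1) shows that eventually all $b\in\cA$ have $Z(W^b)\le2^{-2^{m(t)}}$. Since $Z(W^b)\ge Z^{2^{|b|}}$, they have $|b|\ge m(t)-O(1)$. The second part of (F1) then gives
\begin{equation}\label{E:Many}
\#\{b\in\cA:|b|\le m(v)\}=\Omega(n)\quad\text{for each }v>a.
\end{equation}
Put $r=\ell-\min_{b\in\cA}|b|$. Then $C\subseteq\RM(\ell,r)$, and $C$ has minimum distance
\begin{equation}\label{E:Dist}
d=2^{\ell-r}=2^{m(a)+o(\sqrt\ell)}.
\end{equation}
For a Reed--Muller code of rate $R$, \eqref{E:Dist} holds with $R=Q(a)$, by the central limit theorem.

We treat light and heavy codewords separately, as in the bit-to-block argument of \cite{KKMPU}.

\subsection{Light codewords}

Let $A(u)$ be the number of words of weight at most $u$ in $\RM(\ell,r)$. We combine the derivative method of \cite{KLP} with (F4). The estimate in \cite{SS} would require $j$ to be at least of order $\sqrt{\ell\log\ell}$ below, which would miss the correct scale in Theorem~\ref{T:Zeros}.

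\begin{lemma}\label{L:Light}
Let $r=\ell/2+O(\sqrt\ell)$, $j/\sqrt\ell\to\infty$, and $\eta>0$. For large $\ell$, we have $A(u)\le2^{\eta u}$ for all $0\le u\le n2^{-j}$.
\end{lemma}

\begin{proof}
Decreasing $j$ strengthens the claim, so assume $j=o(\ell)$. Put $k=\lfloor j/3\rfloor$. For a word $c$ with $|c|\le u$ and a $k$-dimensional subspace $U\subseteq\F_2^\ell$, let
$$
c_U(z)=\sum_{v\in U}c(z+v).
$$
This is a $k$-fold derivative of $c$. Viewed on $\F_2^\ell/U$, it is a word of $\RM(\ell-k,r-k)$ of weight at most $u$. The rate of that code tends to zero. By (F3) and (F4), for any fixed $\theta<1$ and large $\ell$, it has at most $2\theta^{-u}$ such words.

We have $c_U(z)=c(z)$ unless $z+U$ contains a support point of $c$ other than $z$. For uniformly random $U$, therefore,
\begin{equation}\label{E:Deriv}
P\{c_U(z)\ne c(z)\}\le u2^k/n.
\end{equation}
Take independent $U,U'$. Counting errors on and off the support of $c$, the expected distance from $c$ to the product $c_Uc_{U'}$ is at most
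$$
2u\frac{u2^k}n+n\Big(\frac{u2^k}n\Big)^2\le u\big(2^{k-j+1}+2^{2k-j}\big)\le\frac u4.
$$
So every $c$ is within $u/4$ of one of at most $(2^{\ell^2}\cdot2\theta^{-u})^2$ products. Two words close to the same product differ by a codeword of weight at most $u/2$. Hence
$$
\log A(u)\le2\ell^2+2+2u\log(1/\theta)+\log A(u/2).
$$
Iteration gives $\log A(u)\le O(\ell^3)+4u\log(1/\theta)$. Below the minimum distance $n^{1/2+o(1)}$ we have $A(u)=1$, and from there on $\ell^3=o(u)$. Take $\theta$ close to one.
\end{proof}

\subsection{Heavy codewords}

Here we need the polar code to withstand erasures for which it was not designed. We build on the observation in \cite{HMTU} that the channel matters mainly through a short prefix of $b$, the rest being selected by weight.

\begin{lemma}\label{L:Heavy}
For a polar or Reed--Muller code of rate $R<J$ and any fixed $\rho\in(R/J,1)$,
$$
\Phi_C(\rho)\le n\,2^{-\Omega(\ell^{2/3})}.
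$$
\end{lemma}

\begin{proof}
The Reed--Muller case follows from (F3). For the polar code, put $k=\lceil\ell^{2/3}\rceil$ and $N=2^{\ell-k}$. Split $b=(b',b'')$ and $z=(z',z'')$ after $k$ digits. A \emph{block} is a set of $2^k$ coordinates with a common $z''$.

\emph{Step 1.} Call $b'$ good if $I(W^{b'})\ge1/2$, and bad otherwise. Let $C_1$ be the code of length $2^k$ spanned by the good rows of $G_k$. By the chain rule and (F2),
$$
\Phi_{C_1}(1)\le\sum_{b'\text{ good}}\big(1-I(W^{b'})\big)=O(2^{k-\gamma k}).
$$
For large $n$, each $b\in\cA$ has $I(W^b)\ge1/2$. Also $\sum_{b''}I(W^{b'b''})=NI(W^{b'})$. So the number of indices in $\cA$ with a bad prefix is at most
$$
2N\sum_{b'\text{ bad}}I(W^{b'})=O(n2^{-\gamma k}).
$$
Delete these rows. It suffices to treat the remaining code $C'$, whose restriction to each block lies in $C_1$.

\emph{Step 2.} For $i\notin T$, the decrement
$$
\Phi_{C'}(T)-\Phi_{C'}(T\cup\{i\})=H(O_i|O_T)-H(O_i|V_i)
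$$
decreases as $T$ grows. Thus the mixed second differences of $\Phi_{C'}$ are nonnegative. If $T$ is given its own density in each block, the average of $\Phi_{C'}(T)$ is therefore convex in each density separately (compare \cite{CCPV}).

Choose $\rho_1\in(R/J,\rho)$ and $\rho_0>0$ with $\rho=\rho_1+(1-\rho_1)\rho_0$. Declare each block \emph{full} independently with probability $\rho_1$. Give $T$ density one in the full blocks and density $\rho_0$ in the others. Jensen's inequality, applied block by block, gives $\Phi_{C'}(\rho)\le\E\Phi_{C'}(T)$ for this new $T$.

Let $C''$ be the subcode of $C'$ vanishing on the full blocks. By the chain rule, with the full blocks of $V$ taken first,
\begin{equation}\label{E:Chain}
\Phi_{C'}(T)\le N\Phi_{C_1}(1)+\Phi_{C''}(T).
\end{equation}

\emph{Step 3.} Put $s=\lfloor k/2-\ell^{2/5}\rfloor$. By \eqref{E:Dist},
$$
(r-s)-(\ell-k)/2=-a\sqrt\ell/2+o(\sqrt\ell).
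$$
So the rate of $\RM(\ell-k,r-s)$ tends to $Q(a)=R/J<\rho_1$. By (F3) for the BEC, with probability $1-o(1/n)$, no nonzero word of this code vanishes at all the $z''$ that index full blocks. Assume this event.

Expand $c\in C''$ as $\sum_\mu\mu(z')c_\mu(z'')$, where $\mu$ runs over multilinear monomials. Each $c_\mu$ has degree at most $r-\deg\mu$ and vanishes at the full blocks. Hence $c_\mu=0$ whenever $\deg\mu\ge s$. It follows that $C''$ lies in the direct sum of copies of $\RM(k,s)$ on the remaining blocks.

Since $\ell^{2/5}/\sqrt k\to\infty$, the rate of $\RM(k,s)$ tends to zero. By (F3), $\Phi_{\RM(k,s)}(\rho_0)\le1$ for large $\ell$. Using $\Phi_{C''}\le n$ on the exceptional event, we get $\E\Phi_{C''}(T)\le N+o(1)$. Substitution in \eqref{E:Chain} completes the proof.
\end{proof}

\subsection{The packing lemma}

\begin{theorem}\label{T:Packing}
Let $C$ be a polar or Reed--Muller code of rate $R<J$. Put $\sigma=\zeta(1-R/J)$ and $K=2H(X,Y)/\sigma$. Then whp
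\begin{equation}\label{E:Margin}
\Lambda(c)\ge\sigma|c|\quad\text{for all }c\in C.
\end{equation}
For any admissible tolerance, whp $\cL$ contains $X^n$ and lies within Hamming distance $K\epsilon n$ of it.
\end{theorem}

\begin{proof}
Let $u_0=n2^{-\ell^{3/5}}$. Since $\sigma<\zeta$, Markov's inequality gives
$$
P\{\Lambda(c)<\sigma|c|\}\le2^{\sigma|c|/2}Z^{|c|}\le2^{-\zeta|c|/2}.
$$
By Lemma~\ref{L:Light} with $\eta=\zeta/4$, the probability that a word of weight at most $u_0$ violates \eqref{E:Margin} is at most $\sum_{u\ge d}2^{-\zeta u/4}=o(1)$.

Choose $\rho>R/J$ so close to $R/J$ that $\sigma'=2\zeta(1-\rho)/(1+\rho)$ exceeds $\sigma$. By Lemmas~\ref{L:Margin} and~\ref{L:Heavy}, the nonnegative variable $\max_c[\sigma'|c|-\Lambda(c)]$ has mean $o(u_0)$. So whp it is at most $(\sigma'-\sigma)u_0$, which gives \eqref{E:Margin} for $|c|>u_0$. The last assertion follows from \eqref{E:Two}.
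\end{proof}

Outside an event of vanishing probability, the decoder thus succeeds if $\Delta>K\epsilon n$ and fails if $\Delta\le p_*\epsilon n/2$. It remains to compare $\Delta$ with $\epsilon n$.

\section{Achievable rates}\label{S:Rates}

\subsection{Channels with positive transition probabilities}

\begin{theorem}\label{T:Half}
Let $\delta=0$.
\begin{enumerate}
\item[(a)] With $\epsilon=\ell/\sqrt n$, we have $P_e\to0$ for the polar code of any rate $R<J/2$, and for Reed--Muller codes of any rate $R<\min\{J,1/2\}$.
\item[(b)] For the polar code of any rate $R\in(J/2,J)$, and for every row code of rate $R>1/2$, all type tests have $P_e\ge1-O(1/\sqrt\ell)$.
\item[(c)] If $\epsilon n=2^{m(t)}$ with $t>0$ fixed, the polar code has $P_e\to0$ for $R<JQ(t)$ and $P_e\to1$ for $JQ(t)<R<J$.
\end{enumerate}
\end{theorem}

\begin{proof}
Here $\Delta=d$. In (a) we have $a>0$, so $d/(\epsilon n)\to\infty$ by \eqref{E:Dist}. In (c), this ratio tends to infinity if $a>t$ and to zero if $a<t$. Both parts follow from Theorem~\ref{T:Packing} and \eqref{E:Fail}.

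In (b), there is a $v<0$ such that $\Omega(n)$ indices $b\in\cA$ have $|b|\le m(v)$. This is \eqref{E:Many} for the polar code, and the central limit theorem for a row code with $R>1/2$. A uniformly random maximal chain in $\{0,1\}^\ell$ passes through a given $b$ with probability $\binom\ell{|b|}^{-1}=\Omega(\sqrt\ell/n)$. So some chain contains $M=\Omega(\sqrt\ell)$ of these indices. Their rows have nested supports of size at most $\sqrt n\,2^{v\sqrt\ell/2}$. Apply Lemma~\ref{L:Converse}.
\end{proof}

No decoder is reliable at $R>J$, because then $H(X^n|Y^n,S)\ge n(R-J)-o(n)$. Hence $\min\{J,1/2\}$ is the best threshold over all frozen sets and all type tests. It is attained by the Reed--Muller rule and always exceeds the polar threshold $J/2$.

The loss is tied to the $2\times2$ kernel. If some $c\ne0$ has $\Lambda(c)\le\tau$, the wrong words have posterior mass at least $1/(1+2^\tau)$. This mass has mean at most twice the optimal error probability. By \eqref{E:Two}, any linear code with optimal error at most $2^{-n^{\alpha}}$ for some $\alpha>1/2$ is therefore decodable with $\epsilon=(\log n)/\sqrt n$. The kernels of exponent above $1/2$ in \cite{KSU} provide such codes at all rates below $J$.

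\subsection{Fixed tolerance and channels with zeros}

\begin{theorem}\label{T:Zeros}
Let the tolerance be admissible.
\begin{enumerate}
\item[(a)] If $\delta>0$ and $\log(1/\epsilon)/\sqrt\ell\to\infty$, then $P_e\to0$ for polar and Reed--Muller codes of every rate $R<J$.
\item[(b)] If $R<\delta$, then $P_e\to0$ for these codes with no further condition on $\epsilon$.
\item[(c)] If $\log(1/\epsilon)/\sqrt\ell\to0$, in particular if $\epsilon$ is fixed, then $P_e\to1$ for every row code of rate $R>\delta\ge0$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) A word $c$ vanishes on $\cD$ with probability $(1-\delta)^{|c|}$. By Lemma~\ref{L:Light} and the union bound, whenever $j/\sqrt\ell\to\infty$,
\begin{equation}\label{E:Short}
\Delta>n2^{-j}\quad\text{whp}.
\end{equation}
Take $2^{-j}=K\epsilon$ and use Theorem~\ref{T:Packing}.

(b) We show that $\Delta=\infty$ whp. Write $\cD$ as the union of independent random sets $\cD_1$ and $\cD_2$ of densities $\lambda\in(R,\delta)$ and $\lambda'>0$. The expected dimension of the subcode vanishing on $\cD_1$ is the equivocation of $C$ on the BEC of capacity $\lambda$.

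This equivocation is at most $\Phi_C(\lambda/J)$, by the following standard comparison. A symmetric channel of capacity $\lambda$ is a mixture of BSCs. The convexity in Mrs.\ Gerber's lemma \cite{WZ} gives $I(B;O)\le\lambda H(B)$ for any input bit $B$, with equality for the BEC. Apply this conditionally on all other outputs. It shows that replacing the channel by the BEC in one coordinate cannot increase the equivocation, and we do so in every coordinate.

By Lemma~\ref{L:Heavy}, the dimension is thus $o(u_0)$ whp, where $u_0=n2^{-\ell^{3/5}}$. Each of the $2^{o(u_0)}$ surviving words of weight above $u_0$ vanishes on $\cD_2$ with probability at most $(1-\lambda')^{u_0}$. So whp none does. The lighter words are excluded by \eqref{E:Short}.

(c) Put $j=\lceil\log(2/(p_*\epsilon))\rceil=o(\sqrt\ell)$. Fix $R'\in(\delta,R)$ and a constant $t$ such that eventually at least $R'n$ indices $b\in\cA$ have $|b|\le m(t)$. Choose $j$ of the $\ell$ digits at random. Each such $b$ is zero in all of them with probability at least
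$$
\Big(\frac{\ell-m(t)-j}{\ell}\Big)^j=(1-o(1))2^{-j}.
$$
Hence some subcube of size $n2^{-j}\le p_*\epsilon n/2$ contains the supports of at least $(R'-o(1))n2^{-j}$ rows of the code. Whp $\cD$ meets this subcube in only $(\delta+o(1))n2^{-j}$ points. A nonzero combination of these rows then vanishes on $\cD$, and \eqref{E:Fail} applies.
\end{proof}

For example, take a Z-channel with crossover probability $\alpha\in(0,1)$ and uniform input. The threshold is $(1-\alpha)/2$ for every fixed tolerance, and even for $\epsilon=1/\log n$. It is $I(X;Y)$ for $\epsilon=n^{-1/3}$.

\subsection{The amount of expurgation}

The codes of \cite{Packing} give up a number of message bits proportional to $n$. With a shrinking tolerance, $n^{o(1)}$ additional parity checks are enough, but no power of $\log n$ is.

\begin{theorem}\label{T:Checks}
Let $\delta=0$, and take the polar code of rate $R=JQ(a)\in(J/2,J)$. Append $\kappa=\lfloor\ell^{\beta\sqrt\ell}\rfloor$ rows to its parity-check matrix, with $\beta>0$ fixed.
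\begin{enumerate}
\item[(a)] If $\beta>|a|/4$, independent uniformly random rows give $P_e\to0$ with $\epsilon=\ell/\sqrt n$.
\item[(b)] If $\beta<|a|/4$, then $P_e\to1$ for every choice of rows and every admissible tolerance.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) By Theorem~\ref{T:Packing}, it suffices to remove all nonzero words of weight at most $u=K\ell\sqrt n$. Use \eqref{E:Deriv} with $k=\lfloor\log(n/4u)\rfloor$, so that its right side is at most $1/4$. By Hoeffding's inequality and a union bound over $z$, each such word $c$ is the pointwise majority of $O(\ell)$ functions $c_U$, as in \cite{KLP}. Thus
$$
\log A(u)\le O(\ell)\big(\ell^2+\dim\RM(\ell-k,r-k)\big).
$$
Here $r-k=(|a|/2+o(1))\sqrt\ell$, so the dimension is at most
$$
\Big(\frac{e\ell}{r-k}\Big)^{r-k}=\ell^{(|a|/4+o(1))\sqrt\ell}.
$$
Each nonzero word satisfies the new checks with probability $2^{-\kappa}$, and $A(u)2^{-\kappa}\to0$.

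(b) Choose $a<v<v'<0$ with $(v'-v)/4>\beta$. By \eqref{E:Many} and \eqref{E:Dist}, there is an $h$ between $m(a)-o(\sqrt\ell)$ and $m(v)$ such that $\cA$ contains a fraction $\Omega(1)$ of the indices of weight $h$. Put $h'=\lfloor m(v')\rfloor$. By averaging, some $b^*$ of weight $h'$ lies above $\Omega\big(\binom{h'}h\big)$ of these indices. Since $h'-h=O(\sqrt\ell)$,
$$
\binom{h'}h\ge\Big(\frac{h'}{h'-h}\Big)^{h'-h}
\ge\ell^{((v'-v)/4-o(1))\sqrt\ell}.
$$
So more than $\kappa$ rows of the code are supported in $\{z\le b^*\}$, a set of size $o(\sqrt n)$. A nonzero combination of them satisfies the new checks, and \eqref{E:Fail} applies.
\end{proof}

\section{Summary}\label{S:Summary}

Ordinary polar codes satisfy a packing lemma at every rate below $J$, in the sense that all jointly typical codewords lie close to the transmitted one. Uniqueness, which is what the standard proofs use, depends on the channel and the tolerance. On a channel with positive transition probabilities it fails above $J/2$ for every type test. Some modification of the code, such as the expurgation in \cite{Packing}, is therefore necessary for those proofs, and Theorem~\ref{T:Checks} measures how many added parity checks it takes.

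We have not treated rates exactly equal to the thresholds. For $0<\delta<J$, the threshold moves from $\delta$ to $J$ when $\log(1/\epsilon)$ is of order $\sqrt{\log n}$, and its profile on that scale remains open. Extensions to several simultaneously transmitted codewords also remain to be studied.

\end{document}
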